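# Scaling limits and power law densities of unitary ensembles with a fixed potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all limits, on the positive half-line, of unitary random matrix ensembles with an $N$-independent potential under the Cizeau–Bouchaud scaling $u=x/N^\alpha$. If the mean density has a nonzero, locally finite limit, that limit is either exactly $c/u$ or falls off as $e^{-{\rm const}\sqrt u}/u$. No other power law tail occurs. If the eigenvalue process has a nonempty limit, its kernel belongs to an explicit three-parameter family, and every member of the family is obtained from a real-analytic potential. The family contains the critical sin/sinh kernel for every value of its parameter. However, no even potential has a nonempty limiting process.

## I. Introduction

The eigenvalue correlations of large Hermitian random matrices depend on where, and on what scale, the spectrum is examined. For the Gaussian unitary ensemble one finds the sine kernel in the bulk and the Airy kernel at the edge. The same kernels appear for many distributions $P(H)\propto\exp[-{\rm Tr}\,V(H)]$ with a strongly confining potential [1]. For the weak potential $V(x)\propto\ln^2|x|$ one finds instead the critical kernel

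$$K^C(\zeta,\eta;\gamma)=\frac{\gamma}{2\pi}\,\frac{\sin[\pi(\zeta-\eta)]}{\sinh[\gamma(\zeta-\eta)/2]},\tag{1}$$

derived for small $\gamma$ in [2] and used as a model for the Anderson transition [3].

A different scaling, $u=x/N^\alpha$ with $\alpha>0$, was introduced by Cizeau and Bouchaud (CB) for Lévy matrices, whose density has a power law tail [4]. Muttalib and Ismail [5] applied it to the log-squared potential. They obtained the density $1/(\gamma u)$ and the kernel

$$K^P(u,v;\gamma)=\frac1\pi\,\frac{\sin[(\pi/\gamma)\ln(u/v)]}{u-v},\tag{2}$$

which becomes Eq. (1) after unfolding. Their calculation drops terms that are exponentially small in $1/\gamma$. Such terms reflect a crystalline modulation of the spectrum [6], and the exact kernels for log-squared potentials involve theta functions [7].

It was suggested in [5] that other power laws might be reached in the same way, and it was left open whether a limit would then exist. Choi and Muttalib reported other power laws numerically for $V\propto\ln^{1+\lambda}|x|$, and later described the density as $(\ln x)^{\lambda-1}/x$ [8]. Invariant ensembles with true Lévy tails are known, but they do not come from an $N$-independent potential [9].

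All of these works start from a chosen ensemble. We ask the converse question: *which densities and which kernels can be the CB limit of some fixed potential?* The closest classification we know is that of Eichinger, Lukić and Woracek [10]. They find all regularly varying limits of Christoffel–Darboux kernels at a finite point, for determinate moment problems. We borrow from this line of work [10, 11] the idea of treating the growth of $N$ as a canonical system. In our problem the scale moves out to infinity, the moment problem may be indeterminate, and only convergence of the density or of the point process is assumed.

We find that $1/u$ is the only possible power law. The limiting kernels are the sin/sinh and sinh/sinh kernels of Borodin and Olshanski [12] and the Macdonald kernel of Olshanski [13], with the amplitude confined to an explicit range. These kernels first arose in the representation theory of the infinite symmetric group, and their range of parameters there is exactly the one found here. In particular, Eq. (2) is an exact limit for every $\gamma>0$, although never for an even potential. The theorems are collected in Sec. V.

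## II. The model

Let $\mu$ be a positive measure on $\mathbb R$, independent of $N$, with infinite support and finite moments. The eigenvalues have the joint distribution

$$C_N\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^N d\mu(x_i).\tag{3}$$

The matrix ensembles correspond to $d\mu=e^{-V}dx$, and finite moments are needed for Eq. (3) to exist for all $N$. The process is determinantal with kernel $K_N(x,y)=\sum_{n<N}p_n(x)p_n(y)$, where the $p_n$ are the orthonormal polynomials of $\mu$.

We allow any positive scale with

$$b_N\to\infty,\qquad b_{N+1}/b_N\to1,\tag{4}$$

the CB scaling being $b_N=N^\alpha$. Let $\Xi_N=\{x_i/b_N:\ x_i>0\}$, and let $\rho_N$ be its mean measure. Measures converge vaguely on $(0,\infty)$, to locally finite limits. Processes converge in distribution for the vague topology. Nothing is assumed about the negative eigenvalues.

For a determinantal process with a Hermitian kernel, the variance of a count is at most its mean. Also, the $k$-th correlation measure is at most the $k$-th power of the mean measure [14]. Hence a sequence of such processes converges if and only if all its correlation measures converge.

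To describe the limits, let $\mathsf K_\nu$ be the Macdonald function and put

$$k_\nu(x)=\mathsf K_\nu(2\sqrt x),\quad E=\frac{\pi\nu}{4\sin\pi\nu},\quad S(t)=\frac2\nu\sinh\frac{\nu t}2,\quad C(t)=\cosh\frac{\nu t}2 .$$

Here $\nu$ is real or purely imaginary, and formulas at $\nu=0$ are understood as limits. For $\nu^2<1$, $c>0$ and $r\ge0$, define

$$K^{\nu,c,r}(u,v)=\frac cE\int_r^\infty k_\nu(su)\,k_\nu(sv)\,ds.\tag{5}$$

For $r>0$ this is the Macdonald kernel. For $r=0$ the integral is elementary [15]:

$$K^{\nu,c,0}(u,v)=c\,\frac{S(\ln(u/v))}{u-v},\qquad K^{\nu,c,0}(u,u)=\frac cu .\tag{6}$$

We call $(\nu,c,r)$ *admissible* if $\nu^2<1$, $c>0$, $r\ge0$ and

$$-\frac\nu2\tan\frac{\pi\nu}2\ \le\ \pi c\ \le\ \frac\nu2\cot\frac{\pi\nu}2 .\tag{7}$$

Sec. III shows that every nonempty limit has an admissible kernel. Sec. IV constructs a potential for each admissible kernel.

## III. The two-level kernel

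### A. Limits of arbitrary ensembles

Write $X\wedge\tilde X=X_1\tilde X_2-X_2\tilde X_1=X^TJ\tilde X$. A Pick function is an analytic map of the upper half-plane $\mathbb C_+$ into its closure. We use the standard fact that convergence of Pick functions implies vague convergence of their representing measures.

Let $xp_n=a_{n+1}p_{n+1}+\beta_np_n+a_np_{n-1}$. Choose vectors $h_n\in\mathbb R^2$ with

$$a_{n+1}h_{n+1}+\beta_nh_n+a_nh_{n-1}=0,\qquad a_nh_n\wedge h_{n-1}=1\qquad(n\ge1).$$

They are unique up to a common matrix in $SL_2(\mathbb R)$, which we call the *frame*. Put $Y_n=a_n(p_nh_{n-1}-p_{n-1}h_n)$. The recurrence and the Christoffel–Darboux formula give

$$p_n=h_n\wedge Y_n,\qquad Y_{n+1}(z)=(I+z\,h_nh_n^TJ)\,Y_n(z),\qquad K_n(x,y)=\frac{Y_n(x)\wedge Y_n(y)}{x-y}.\tag{8}$$

The ratio $m_N$ of the first component of $Y_N$ to the second is a rational Pick function. On the real line write $Y_N=|Y_N|(\sin\theta_N,\cos\theta_N)^T$, so that $K_N(x,x)=|Y_N|^2\theta_N'$.

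**Lemma 1.** *Let $I$ and $I'$ be compact intervals, with $I$ in the interior of $I'$. For every $\mu$, $N$ and frame,*

$$\int_I\theta_N'\,dx\le\pi\int_{I'}K_N(x,x)\,d\mu+B(I,I').$$

*The constant $B$ is unchanged when both intervals are dilated.*

*Proof.* Let $P$ project onto the polynomials of degree less than $N$. On its range, $(PxP-z)^{-1}$ and $P(x-z)^{-1}P$ agree on every $(x-z)q(x)$ with $\deg q\le N-2$. Their difference thus has rank at most one, and its trace has modulus at most $2/|{\rm Im}\,z|$.

This trace is the Stieltjes transform of the counting measure of the zeros of $p_N$ minus $K_N(x,x)d\mu$. By the Helffer–Sjöstrand formula [16], the two measures differ on a test function $f\in C_c^\infty$ by at most a constant depending only on $f$.

Take $1_I\le f\le1_{I'}$. The zeros of $p_N=h_N\wedge Y_N$ are the points where $\theta_N$ takes one fixed value modulo $\pi$, and the bound follows. Since $\mu$ is arbitrary, it is invariant under dilation. ∎

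Call $Y=R(\sin\theta,\cos\theta)^T$ *regular* if $R\ge0$ and $\theta$ is real analytic on $(0,\infty)$ with $\theta'>0$. Its kernel is

$$K_Y(u,v)=\frac{Y(u)\wedge Y(v)}{u-v},\qquad K_Y(u,u)=R^2\theta'.$$

**Lemma 2.** *Take any sequence of ensembles (3), with measures $\mu_j$ and sizes $N_j$, whose mean measures converge on $(0,\infty)$ to $\sigma(u)du$. Choose frames with $m_j(i)=i$. Along a subsequence the following hold.*

*(a) $m_j\to m$, a Pick function that continues through $(0,\infty)$ as $\tan\theta$, with $\theta$ real analytic and $\theta'>0$. Outside a locally finite set $\mathcal P\subset(0,\infty)$, we have $\theta_j\to\theta$ modulo $\pi$, locally uniformly with all derivatives.*

*(b) Put $Y=\sqrt{\sigma/\theta'}\,(\sin\theta,\cos\theta)^T$. Then $Y_jY_j^T\mu_j\to YY^Tdu$ on $(0,\infty)$. The processes converge there to the determinantal process with kernel $K_Y$, and $0\le K_Y\le1$ as an operator.*

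*(c) There is an analytic matrix function $\Pi$ on $\mathbb C_+$ whose columns are multiples of $(m,1)^T$ and which satisfies $\Pi_{12}-\Pi_{21}=-1$. Its entrywise imaginary part is positive semidefinite, with boundary measure $\pi YY^Tdu$ on $(0,\infty)$.*

*Proof.* (a) By Lemma 1, $m_j$ has a bounded number of poles in each compact subset of $(0,\infty)$. Along a subsequence these poles accumulate only on a locally finite set $\mathcal P$. The Nevanlinna representation then gives a subsequence converging locally uniformly off $(-\infty,0]\cup\mathcal P$. The limit is real on $(0,\infty)\setminus\mathcal P$ and has $m(i)=i$, so it is not constant. Hence it has positive derivative there and at most simple poles on $\mathcal P$.

(b) Let $\tau_j=|Y_j|^2\mu_j$. Since $Y_j(i)$ is a multiple of $(i,1)^T$,

$$\frac{|K_{N_j}(x,i)|^2}{K_{N_j}(i,-i)}=\frac{|Y_j(x)|^2}{1+x^2}.$$

The reproducing property and the Cauchy–Schwarz inequality give

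$$\int\frac{d\tau_j}{1+x^2}=1,\qquad \theta_j'(x)\ge\frac1{1+x^2}.\tag{9}$$

The mean measure is $\theta_j'\tau_j$, so every limit of $\tau_j$ is absolutely continuous on $(0,\infty)$. By (a) it equals $(\sigma/\theta')du$.

The correlation measures are

$$\det\Big[\frac{\sin(\theta_j(u_a)-\theta_j(u_b))}{u_a-u_b}\Big]\prod_a d\tau_j(u_a).$$

Adding multiples of $\pi$ to the angles does not change the determinant, so these measures converge off $\mathcal P$. They have uniformly small mass near $\mathcal P$, being dominated by powers of the mean measure. The bound $0\le K_{N_j}\le1$ passes to the limit on test functions supported off $\mathcal P$.

(c) Put $Z_j(z)=\int Y_j(x)(x-z)^{-1}d\mu_j$ and $\Pi_j=Y_jZ_j^T$. Eq. (8) gives $Y_j\wedge Z_j=-\int K_{N_j}(z,x)\,d\mu_j=-1$.

The polynomial $(Y_j(x)-Y_j(z))/(x-z)$ has degree at most $N_j-1$ in $x$, and its coefficient of $x^{N_j-1}$ is real and independent of $z$. By orthogonality,

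$$\Pi_j(z)=\int\frac{Y_jY_j^T\,d\mu_j}{x-z}+\text{a real constant matrix}.$$

By Eq. (9), ${\rm Im}\,\Pi_j(i)$ is bounded. The first row of $\Pi_j(i)$ is $i$ times the second, so the real part is bounded too. The $\Pi_j$ therefore form a normal family, and any limit has the stated properties. ∎

**Lemma 3.** *If two continuous, nowhere vanishing regular functions $Y$ and $\tilde Y$ give the same first two correlation functions, then $\tilde Y=UY$ with $U\in SL_2(\mathbb R)$.*

*Proof.* With $m=Y_1/Y_2$, we have

$$\frac{K_Y(u,u)K_Y(v,v)}{(u-v)^2K_Y(u,v)^2}=\frac{m'(u)m'(v)}{(m(u)-m(v))^2}.$$

The left side is the same for $Y$ and $\tilde Y$. Integrating in $u$ shows that $\tilde m$ is an increasing real Möbius transform of $m$. Thus $\tilde Y=fUY$ with a continuous scalar $f$, and equality of the densities gives $f=\pm1$. ∎

### B. The amplitude

For $0<\vartheta<\pi$ and complex $w$, define

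$$Q_\vartheta(w)=\frac{\sin\nu\vartheta}{\nu}\Big(|w|^2-\frac{\nu^2}4\Big)-\cos(\nu\vartheta)\,{\rm Im}\,w .$$

When $\sin(\nu\vartheta)/\nu>0$, the set $Q_\vartheta\le0$ is the disc whose diameter joins

$$-i\,\frac\nu2\tan\frac{\nu\vartheta}2\qquad\text{and}\qquad i\,\frac\nu2\cot\frac{\nu\vartheta}2 .\tag{10}$$

**Lemma 4.** *Let $\nu^2$ be real and $c>0$. Suppose the determinantal process with kernel $cS(\ln(u/v))/(u-v)$ is the limit on $(0,\infty)$ of some sequence of ensembles (3), with arbitrary measures $\mu_j$. Then $\nu^2<1$ and Eq. (7) holds.*

*Proof.* By Lemmas 2 and 3 we may choose the frame so that

$$Y(e^t)=y(t):=\sqrt c\,(S(t),C(t))^T .$$

Then $y(t)\wedge y(t')=cS(t-t')$ and $y'\wedge y=c$. By Lemma 2(c), in the strip $0<{\rm Im}\,t<\pi$,

$$\Pi(e^t)=y(t)Z(t)^T,\qquad Z=y'/c+\chi y,$$

with a scalar analytic function $\chi$. The boundary measure of $\Pi$ has an analytic density, so $\Pi$ continues across the real $t$ axis, with ${\rm Im}\,\chi=\pi$ there. By reflection, $\chi-i\pi$ extends to $|{\rm Im}\,t|<\pi$.

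Test ${\rm Im}\,\Pi\ge0$ on the vector $(Z_2,-Z_1)^T$. Since $y\wedge Z=-1$, this gives $Z\wedge\bar Z/2i\le0$. For ${\rm Im}\,t=\vartheta$, differentiating $y(t)\wedge y(t')=cS(t-t')$ gives

$$Z\wedge\bar Z=\big[-S''/c+(\bar\chi-\chi)S'+c|\chi|^2S\big](2i\vartheta)=\frac{2i}c\,Q_\vartheta(c\chi).$$

Let $\vartheta_0=\pi$ if $\nu^2\le1$, and $\vartheta_0=\pi/|\nu|$ otherwise. For $0<\vartheta<\vartheta_0$, the value $c\chi(t)$ lies in the disc (10).

In particular $|\chi(t)|\le{\rm const}/|{\rm Im}\,t|$ near the real axis. For real $t_0$ and a small fixed $\epsilon$, apply the maximum principle to $((t-t_0)^2-\epsilon^2)\chi(t)$ on the disc $|t-t_0|\le\epsilon$. On its boundary the first factor has modulus $2\epsilon|{\rm Im}\,t|$. Hence $\chi$ is bounded in each strip $|{\rm Im}\,t|\le\vartheta<\vartheta_0$.

By Cauchy's theorem, the mean of ${\rm Im}\,\chi$ over a long segment of the line ${\rm Im}\,t=\vartheta$ tends to $\pi$. Therefore

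$$-\frac\nu2\tan\frac{\nu\vartheta}2\le\pi c\le\frac\nu2\cot\frac{\nu\vartheta}2 .$$

Let $\vartheta\to\vartheta_0$. If $\nu^2\ge1$ we get $c\le0$, a contradiction. Otherwise we get Eq. (7). ∎

### C. Growth of the ensemble with $N$

We now use the fact that $\mu$ is fixed. Assume that $\rho_N\to\rho\ne0$. For each $N$, measure all eigenvalues in units of $b_N$. We write $\mu$, $p_n$, $h_n$, $Y_n$ for the objects so rescaled, in the frame with $m_N(i)=i$.

For $\lambda\ge1$, let $N_\lambda$ be the first $n\ge N$ with $b_n\ge\lambda b_N$. By Eq. (4), $b_{N_\lambda}/b_N\to\lambda$. The mean measure of the $N_\lambda$-point ensemble therefore converges to the image $\rho^\lambda$ of $\rho$ under $u\mapsto\lambda u$.

Since $K_n(x,x)$ increases with $n$, we have $\rho^\lambda\ge\rho$. In the variable $\ln u$, the derivative of $\rho$ is thus a negative measure, and

$$d\rho=g(u)\frac{du}u,\qquad d\rho^\lambda=g(u/\lambda)\frac{du}u,$$

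with $g$ nonincreasing and right-continuous.

**Lemma 5.** *The function $g$ is positive and $C^1$. Every subsequence has a further subsequence along which Lemma 2 holds, with limit $Y$, and the following are true.*

*There is a continuous family of real positive semidefinite matrices $H_\lambda$, $1\le\lambda\le1+\delta$, such that the $N_\lambda$-point ensembles converge to the process with kernel $K_{Y^\lambda}$, where*

$$\partial_\lambda Y^\lambda(u)=uH_\lambda JY^\lambda(u),\qquad Y^1=Y.\tag{11}$$

*With $\langle X,\tilde X\rangle_\lambda=(JX)^TH_\lambda J\tilde X$, we have*

$$-g'(u)=\langle Y(u),Y(u)\rangle_1,\qquad\det H_1=0.\tag{12}$$

*Proof.* Pass to a subsequence as in Lemma 2. Choose $0\le f\in C_c^1(0,\infty)$ with $\rho(f)>0$. The matrix $\int fYY^Tdu$ is positive definite because $\theta'>0$.

If $\sum_{k=N}^{n-1}|h_k|^2\le\epsilon$, then Eq. (8) gives $Y_n=(I+O(\epsilon))Y_N$ on the support of $f$. So there are $\epsilon,c_1>0$ such that, for large $N$, this condition implies

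$$\int fp_n^2\,d\mu\ge c_1|h_n|^2.\tag{13}$$

The sum of the left side over $N_\lambda\le n<N_{\lambda'}$ tends to $\rho^{\lambda'}(f)-\rho^\lambda(f)=O(\lambda'-\lambda)$.

Choose $\delta$ with $\rho^{1+\delta}(f)-\rho(f)<c_1\epsilon$. For large $N$, the partial sums of $|h_n|^2$ cannot exceed $\epsilon$ before $n=N_{1+\delta}$. Indeed, summing Eq. (13) up to the first such index would contradict the choice of $\delta$. So Eq. (13) holds on this whole range.

It follows that, along a further subsequence, $\sum_{N\le n<N_\lambda}h_nh_n^T$ converges uniformly to a nondecreasing Lipschitz function $A(\lambda)$. Put $H_\lambda=A'(\lambda)$.

Over a short range of $\lambda$, the product of the matrices in Eq. (8) is $I+z\,\Delta A\,J+O(|\Delta A|^2)$. The full product therefore converges, locally uniformly in $z\in\mathbb C$, to the solution of $\partial_\lambda T_\lambda=zH_\lambda JT_\lambda$ with $T_1=I$. As in Lemma 2(b), the $N_\lambda$-point ensembles converge to the process built on $Y^\lambda=T_\lambda Y$.

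Eq. (11) gives $\partial_\lambda K_{Y^\lambda}(u,v)=\langle Y^\lambda(u),Y^\lambda(v)\rangle_\lambda$. The same identity for the unit vector $(\sin\theta,\cos\theta)^T$ shows that $Y^\lambda$ is regular. On the diagonal,

$$g(u/\lambda)=g(u)+u\int_1^\lambda\langle Y^s(u),Y^s(u)\rangle_s\,ds,\tag{14}$$

first for almost every $u$, and then for all $u$ by right-continuity.

Thus $g$ is continuous. If $g(u)=0$, then $Y(u)=0$ and $g(u/\lambda)=0$, and iteration gives $\rho=0$. So $g>0$. At a Lebesgue point $\lambda$ of $H$, Eq. (14) gives

$$-\lambda^{-2}g'(u/\lambda)=\langle Y^\lambda(u),Y^\lambda(u)\rangle_\lambda\quad\text{for all }u,$$

so $g$ is $C^1$. A quadratic form on $\mathbb R^2$ is determined by its values in three different directions. Using three values of $u$ and decreasing $\delta$, we see that $H_\lambda$ has a continuous version. The first part of Eq. (12) follows.

Suppose finally that $\det H_1>0$. Then $H_s\ge c_2I>0$ on some interval $[1,\lambda]$. By Eq. (11), the angle $\theta^s(u)$ of $Y^s(u)$ satisfies $\partial_s\theta^s(u)\ge c_2u$. Hence $\theta^\lambda(u)$ grows at least linearly in $u$.

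On the other hand, $g$ is bounded at infinity. Lemma 1 for the $N_\lambda$-point ensembles, together with Fatou's lemma, gives $\theta^\lambda(2u)-\theta^\lambda(u)\le{\rm const}$ for $u\ge1$. So $\theta^\lambda(u)=O(\ln u)$, a contradiction. ∎

### D. Self-similarity

**Lemma 6.** *If $g$ is not constant, then $\Xi_N$ converges.*

*Proof.* By Eq. (12), $H_1$ has rank one for every subsequence. Choose the frame so that $H_1={\rm diag}(1,0)$. Then $Y_2^2=-g'$ and $m'Y_2^2=g/u$. Thus $g$ determines $Y$ up to a sign and the addition of a constant to $m$, neither of which affects $K_Y$. All subsequential limits therefore coincide. ∎

**Lemma 7.** *If $\Xi_N$ converges and $\rho\neq0$, the limit has an admissible kernel $K^{\nu,c,r}$. We have $r=0$ if and only if $g$ is constant.*

*Proof.* The $N_\lambda$-point ensembles converge to the dilation of the limit by $\lambda$, whose kernel is built on $Y(u/\lambda)$. By Lemmas 3 and 5,

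$$Y(u/\lambda)=U_\lambda Y^\lambda(u),\qquad U_\lambda\in SL_2(\mathbb R),\qquad U_1=I .$$

Evaluation at two values of $u$ shows that $U_\lambda$ is $C^1$ in $\lambda$. Differentiating at $\lambda=1$ gives

$$uY'(u)=(G-uH_1J)\,Y(u),\tag{15}$$

with $G$ real, constant and traceless. Put $\nu^2=-4\det G$.

If $g=c$ is constant, then $H_1=0$ and $Y(e^t)=(C(t)I+S(t)G)Y(1)$. This gives the kernel (6), and Lemma 4 shows that it is admissible.

Otherwise take $H_1={\rm diag}(1,0)$ and $G=\begin{pmatrix}a&d\\-r&-a\end{pmatrix}$. Eq. (15) yields

$$uY_2'=-rY_1-aY_2,\qquad (u\partial_u)^2Y_2=(\nu^2/4+ru)\,Y_2,$$

$$\partial_s\,[sK_Y(su,sv)]=-Y_2(su)\,Y_2(sv).\tag{16}$$

Since $Y_2^2=-g'$, the function $Y_2$ is nonzero and square integrable at infinity. This excludes $r<0$, for which the solutions oscillate with amplitude proportional to $u^{-1/4}$. For $r=0$ we get $Y_2\propto u^{-a}$ with $a>1/2$. For $r>0$ we get $Y_2\propto k_\nu(ru)$.

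Suppose that $r=0$, or that $r>0$ and $\nu^2\ge1$. Then $Y_2$ has constant sign, $|Y_2|$ is decreasing, and $Y_2^2$ is not integrable at $0$. By Eq. (16), the integral of $sK_Y(su,sv)$ over $[1,2]^2$ tends to infinity as $s\to0$. This is impossible, because that kernel is unitarily equivalent to $K_Y\le1$.

Hence $r>0$ and $\nu^2<1$. Both components of $Y$ decay at infinity, and integrating Eq. (16) over $s\ge1$ gives $K_Y=K^{\nu,c,r}$ for some $c>0$.

Dilation by $\lambda$ replaces $r$ by $r/\lambda$. Each dilated process is a limit of ensembles (3), and these processes converge to the one with kernel $K^{\nu,c,0}$ as $\lambda\to\infty$. By a diagonal argument Lemma 4 applies, and gives Eq. (7). ∎

## IV. The confining potential

Fix an admissible triple and a strictly increasing scale satisfying Eq. (4). We construct the polynomials from a string of point masses, in the manner of Krein [17], and obtain the weight from a boundary condition at its end.

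Choose $t_0<t_1<\cdots$ such that, for large $n$,

$$t_n=\ln(b_n/r)\quad\text{if }r>0,\qquad t_n=2\ln b_n\quad\text{if }r=0 .$$

The gaps $\delta_n=t_{n+1}-t_n$ tend to zero, and we choose the first points so that all $\delta_n\le1/(1+|\nu|)$. Let the measure $\ell$ have mass $\ell_n=e^{-t_n}-e^{-t_{n+1}}$ at $t_n$. The string equation for a continuous function $f$ is

$$df'=\tfrac14\nu^2f\,dt+zf\,d\ell,\tag{17}$$

where $f'$ is the left derivative.

Let $\phi(t,z)$ be the solution with $\phi(t_0)=1$ and $\phi'(t_0)=0$. The functions $p_n(z)=\sqrt{\ell_n}\,\phi(t_n,z)$ are polynomials. They satisfy a three-term recurrence with real $\beta_n$ and

$$a_{n+1}=\big(S(\delta_n)\sqrt{\ell_n\ell_{n+1}}\big)^{-1}>0 .$$

Eq. (17) also gives

$$\int_{[t_0,t)}\phi(t',x)\phi(t',y)\,d\ell(t')=\frac{\phi'(t,x)\phi(t,y)-\phi(t,x)\phi'(t,y)}{x-y}.\tag{18}$$

In particular, $\phi'/\phi$ is a Pick function of $z$.

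### A. The weight

Fix $\omega$ with $|{\rm Re}\,\nu|/2<\omega<1/2$. Solutions of the free equation $F_0''=\nu^2F_0/4$ are $O(e^{\omega s})$ as $s\to\infty$. The Volterra equation

$$F(s)=F_0(s)+\int_0^\infty S(t)\,e^{-s-t}F(s+t)\,dt$$

therefore maps them bijectively onto the solutions of $F''=(\nu^2/4+e^{-s})F$. The errors $F-F_0$ and $F'-F_0'$ are $O(e^{(\omega-1)s})$, so this map preserves Wronskians. It also preserves reality.

Let $\Phi(s)=k_\nu(e^{-s})$, and let $\Phi_0$ be the corresponding free solution. The derivative of $\Phi'^2-(\nu^2/4+e^{-s})\Phi^2$ is $e^{-s}\Phi^2$. Hence, by Eqs. (5) and (6),

$$\Phi_0'^2-\tfrac14\nu^2\Phi_0^2=\int_0^\infty k_\nu(x)^2dx=E .$$

Let $\Psi$ correspond to $\Psi_0=\Phi_0'-i\pi c\,\Phi_0$. Then

$$\Phi'\Psi-\Phi\Psi'=E,\qquad{\rm Im}\,\Psi(s)=-\pi c\,\Phi(s)\quad(s\text{ real}).\tag{19}$$

We also have $\Phi_0'(s)\Phi_0(s')-\Phi_0(s)\Phi_0'(s')=-ES(s-s')$. Apply $(\partial_s-i\pi c)(\partial_{s'}+i\pi c)$ and set $s'=\bar s$. For ${\rm Im}\,s=-\vartheta$ with $0<\vartheta<\pi$, this gives

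$${\rm Im}\big(\Psi_0'\overline{\Psi_0}\big)=E\,Q_\vartheta(i\pi c)<0.\tag{20}$$

The inequality is where Eq. (7) is used. It places $i\pi c$ strictly inside the disc (10) for every $\vartheta<\pi$.

For ${\rm Im}\,z>-1$, define a second solution of Eq. (17) by

$$\psi(t,z)=\Psi_0(t-\ln(z+i))+z\int_{(t,\infty)}S(t'-t)\,\psi(t',z)\,d\ell(t').\tag{21}$$

The Volterra series converges, analytically in $z$, because $\ell([t,\infty))\le e^{-t}$ and $2\omega<1$.

For ${\rm Im}\,z\ge0$, the quantity ${\rm Im}(\psi'\bar\psi)$ is nondecreasing in $t$, and it is constant if $z$ is real. Its limit is given by Eq. (20) with $\vartheta=\arg(z+i)$, so it is negative for all $t$. Consequently the Wronskian $W(z)=\phi'\psi-\phi\psi'=-\psi'(t_0,z)$ has no zeros in ${\rm Im}\,z\ge0$.

We take as weight

$$e^{-V(x)}=-\frac{E\,Q_{\arg(x+i)}(i\pi c)}{\pi\,|W(x)|^2}.\tag{22}$$

It is positive and real analytic on $\mathbb R$. The function

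$$\Gamma(t,z)=-\frac{\phi\psi}W=-\frac1{\phi'/\phi-\psi'/\psi}$$

is a Pick function of $z$, analytic up to the real axis. There ${\rm Im}\,\Gamma=\pi\phi^2e^{-V}$, so its representing measure is $\phi(t,x)^2e^{-V(x)}dx$.

To check orthonormality, put

$$M_0=\ell_0\Gamma(t_0,z),\qquad M_n=-\frac{\sqrt{\ell_n}\,\psi(t_n,z)}{a_n\sqrt{\ell_{n-1}}\,\psi(t_{n-1},z)}\quad(n\ge1).$$

These are Pick functions because ${\rm Im}(\psi'\bar\psi)<0$. Eq. (17) gives $-1/M_n=z-\beta_n+a_{n+1}^2M_{n+1}$ for all $n\ge0$. Thus $|M_n|\le1/{\rm Im}\,z$, and $M_0$ has the same asymptotic expansion at $i\infty$ as the Jacobi continued fraction with these coefficients.

By the Hamburger–Nevanlinna theorem [18], a Pick function with expansion $-\sum_k s_kz^{-k-1}$ at $i\infty$ is the Stieltjes transform of a measure with moments $s_k$. Hence $e^{-V}dx$ has finite moments, and the $p_n$ are its orthonormal polynomials.

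### B. The limit

Put $\phi_N(t,z)=\phi(t+\ln b_N,b_Nz)$, and define $\psi_N$ and $\Gamma_N$ in the same way. Then $\phi_N$ and $\psi_N$ solve Eq. (17) with the measure $d\ell^{(N)}(t)=b_N\,d\ell(t+\ln b_N)$. This measure converges to $e^{-t}dt$ and satisfies $\ell^{(N)}([t,\infty))\le e^{-t}$.

Termwise convergence of the Volterra series has two consequences:

- The transfer matrices over bounded $t$-intervals converge, locally uniformly in $z\in\mathbb C$, to those of $f''=(\nu^2/4+ze^{-t})f$.
- For $z\in\mathbb C_+$ we have $\psi_N(t,z)\to\Psi(t-\ln z)$, together with the $t$-derivative.

Fix $z\in\mathbb C_+$, and normalize $(\phi_N,\phi_N')$ to unit length at $t=0$. Any subsequential limit $f$ solves the limiting equation and has ${\rm Im}(f'\bar f)\ge0$ for all $t$. Unless $f$ is a multiple of $\Phi(t-\ln z)$, Bessel asymptotics give $f'/f\sim-\sqrt{ze^{-t}}$ as $t\to-\infty$, which has negative imaginary part. Therefore

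$$y_N(t,z):=\frac{\phi_N'}{\phi_N}\to\frac{\Phi'}{\Phi}(t-\ln z),\qquad\Gamma_N(t,z)\to-\frac{\Phi\Psi}E(t-\ln z).$$

By Eq. (19), the representing measures satisfy

$$\phi_N(t,u)^2e^{-V(b_Nu)}du\ \to\ \frac cE\,\Phi(t-\ln u)^2du\qquad\text{on }(0,\infty).\tag{23}$$

To control the kernel on the real axis, put $B_0=1+|\nu|^2$. We claim that $\phi(t,x)>0$ and $\phi'(t,x)\ge0$ whenever $x\ge B_0e^t$. Suppose this holds at $t_n$. For $0<s\le\delta_n$,

$$\frac{\phi(t_n+s)}{\phi(t_n)}=C(s)+\xi S(s),\qquad\frac{\phi'(t_n+s)}{\phi(t_n)}=\frac{\nu^2}4S(s)+\xi C(s),$$

where $\xi\ge x\ell_n\ge B_0\delta_n/2$. Both expressions are positive for real $\nu$. For imaginary $\nu$ they are positive because $0<S(s)\le\delta_n$ and $C(s)\ge1/2$. The claim follows by induction.

Given a compact interval $I\subset(0,\infty)$, choose $L$ with $B_0e^{-L}<\min I$ and $e^L>r$. The rational Pick functions $y_N(-L,\cdot)$ have no poles in $(B_0e^{-L},\infty)$. They therefore converge uniformly in a complex neighborhood of $I$.

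By Eq. (18), the kernel of $\Xi_N$ relative to the measure on the left of Eq. (23), taken at $t=-L$, is

$$\frac{y_N(-L,u)-y_N(-L,v)}{u-v}+\int_{[-L,\,t_N-\ln b_N)}\frac{\phi_N(t,u)\,\phi_N(t,v)}{\phi_N(-L,u)\,\phi_N(-L,v)}\,d\ell^{(N)}(t).$$

The upper limit tends to $-\ln r\in(-\infty,\infty]$. By Gronwall's inequality the integrand is $O(e^{2\omega t})$, uniformly in $N$. The expression thus converges uniformly on $I^2$ to

$$\frac{\int_{-\infty}^{-\ln r}\Phi(t-\ln u)\,\Phi(t-\ln v)\,e^{-t}dt}{\Phi(-L-\ln u)\,\Phi(-L-\ln v)} .$$

Combine this with Eq. (23) and substitute $s=e^{-t}$. All correlation measures of $\Xi_N$ converge to those of $K^{\nu,c,r}$.

## V. Results and discussion

Let $\mu$ be independent of $N$, with infinite support and finite moments, and let $b_N$ satisfy Eq. (4). Lemmas 5–7 give the classification of densities.

**Theorem 1.** *Suppose $\rho_N$ converges on $(0,\infty)$ to a nonzero, locally finite limit. Then either the limit is $c\,du/u$ for some $c>0$, or $\Xi_N$ converges to the determinantal process with an admissible kernel $K^{\nu,c,r}$, $r>0$.*

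In the second case, Eq. (5) gives the density

$$\sigma(u)=\frac c{Eu}\int_{ru}^\infty k_\nu(x)^2dx\ \sim\ \frac{\pi c}{8E}\,\frac{e^{-4\sqrt{ru}}}u\qquad(u\to\infty).$$

Thus no fixed potential produces a limiting tail $u^{-s}$ with $s\ne1$. For fixed potentials, this settles the question left open in [5].

Lemma 7 and Sec. IV give the classification of processes.

**Theorem 2.** *(a) If $\Xi_N$ converges to a process that is not almost surely empty, the limit is determinantal with an admissible kernel $K^{\nu,c,r}$.*

*(b) For every admissible triple and every strictly increasing scale satisfying Eq. (4), the real-analytic potential (22) gives this limit.*

These limits also constrain the other side of the spectrum.

**Corollary.** *In the situation of Theorem 2(a), the mean number of eigenvalues in $[-u_2b_N,-u_1b_N]$ tends to infinity for all $0<u_1<u_2$. Consequently, if $\mu$ is even, $\Xi_N$ has no nonempty limit, and the only possible nonzero limiting density is $c/u$.*

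*Proof.* Suppose the mean number is bounded along a subsequence. The proof of Lemma 2(a) then shows that $m$ is real and meromorphic on $(-u_2,-u_1)$.

By Eq. (15), $Y$ continues through $\mathbb C_+$ to the negative axis, with $m=Y_1/Y_2$. That equation has real coefficients. So if $m$ is real at one negative point, $Y$ is a constant multiple of a real solution on the whole negative axis.

For $r=0$ this fails because $Y\wedge\bar Y=2ic\sin(\pi\nu)/\nu\ne0$. For $r>0$ it fails because $Y_2$ becomes a nonzero multiple of a Hankel function. For even $\mu$, the means on the two sides are equal, and the positive one is bounded. The last assertion then follows from Theorem 1. ∎

The kernel (2) is $K^{\nu,c,0}$ with $\nu=2\pi i/\gamma$ and $c=1/\gamma$. For these values Eq. (7) reads

$$\tanh(\pi^2/\gamma)\le1\le\coth(\pi^2/\gamma),$$

which always holds. The critical kernel is therefore an exact CB limit for every $\gamma>0$ and $\alpha>0$, and every density $c/u$ occurs. The potential must be asymmetric, with a diverging number of eigenvalues at the same scale on the negative side. The potential of [5] is even, so at fixed $\gamma$ the small terms dropped there do not disappear as $N\to\infty$.

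The range (7) can be compared with representation theory. In [12], the tail kernels have

$$\nu=z-z',\qquad c=\frac{\nu\,\sin\pi z\,\sin\pi z'}{\pi\sin\pi\nu}=\frac{\nu\,[\cos\pi\nu-\cos\pi(z+z')]}{2\pi\sin\pi\nu}.$$

Here either $z'=\bar z\notin\mathbb Z$, or $z$ and $z'$ lie between the same two consecutive integers. Letting $z+z'$ vary gives precisely the positive values of $c$ allowed by Eq. (7).

For imaginary $\nu$, smaller values of $c$ still define point processes, obtained by deleting points at random. By Lemma 4, those processes are not limits of any ensembles (3), even with $N$-dependent weights.

Neither the fixed weight nor the condition $b_{N+1}/b_N\to1$ can be dropped from the classification. The $N$-dependent Cauchy weight $(1+x^2)^{-N}$ has limiting density $1/(\pi u^2)$ for $b_N=N$ [19]. A fixed log-squared potential with geometrically growing $b_N$ gives theta function kernels [7].

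Some questions remain. When the limiting density is $c/u$, Theorem 1 does not assert that the process converges. We have also not described all the potentials that lead to a given kernel, nor treated the orthogonal and symplectic ensembles.
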